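# THE LEAST DISPLACED SCORE: SHARP LIMITS ON RETROSPECTIVE AUROC UNDER MONOTONE TREATMENT POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk score that triggers effective treatment prevents some of the events it predicts, and its retrospective AUROC falls. A recent theorem bounds this displacement away from zero, but only for a threshold policy and a Gaussian score, and the bound is 3.8 to 33 times too small in the reported examples. We find the exact lower bound for every case mix and every monotone treatment policy, over all scores whose untreated risk rises with rank. It is given by a one-parameter family of scores, which order low-risk patients perfectly and shuffle everyone else. For threshold policies we obtain a closed form, which equals the true minimum in seven of the eight earlier examples. We also settle a question left open in that work. With Gaussian scores and logistic or probit risk, retrospective AUROC never falls as the score improves, under any fixed monotone policy. For general increasing risk functions it can fall.

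## 1 INTRODUCTION

Risk models are usually validated on patients who received care, and care changes the outcomes against which the models are judged (Pajouheshnia et al., 2017; Lenert et al., 2019). When treatment goes to the patients a score ranks highest, the prevented events are those that would have counted most in its favour.

We use three terms. The *case mix* is the distribution of untreated risk. The *risk curve* of a score is the mean untreated risk at each rank. The *displacement* is the AUROC of the score without treatment minus its AUROC with treatment.

Anonymous (2026) computes the displacement of an uninformative score (their Proposition 1) and bounds it from below uniformly in score quality (their Proposition 2). Three gaps remain. The uniform bound needs a threshold policy and a jointly normal score and severity. It is far from sharp. Whether a better score has a higher retrospective AUROC is checked numerically but left unproved (their Remark 3). Our contributions address all three.

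1. **The exact floor.** For any case mix and any monotone policy, we reduce the minimisation over all monotone scores to a minimisation over one number (Theorem 1). The result is never below the earlier bound.
2. **Sharp closed forms.** We solve the threshold case given only the event rate and a ceiling on untreated AUROC. For general policies we give a covariance bound with the best possible constant (Corollaries 1 and 2).
3. **Monotonicity in quality.** We prove it for logistic and probit risk, at all parameter values and for all monotone policies (Theorem 2). We disprove it for general increasing risk.

## 2 RELATED WORK

**Treatment and validation.** Pajouheshnia et al. (2017) simulate the effect of treatment on the c-statistic. Coston et al. (2020) develop counterfactual evaluation, and Rambachan et al. (2022) bound the performance of a given predictor under unobserved confounding. We fix the policy instead and ask how small the distortion can be over all scores.

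**Formal results.** The closest work is Anonymous (2026), whose model we adopt. Chen et al. (2025) express the bias from a trial's treated arm through the untreated AUROC and the covariance of rank with treatment effect. Our Lemma 1 rearranges the same classical rank identity (Bamber, 1975) and is not a contribution. For a binary feature, van Amsterdam et al. (2025) show that a harmful deployment can preserve discrimination. None of these papers determines the smallest displacement.

**Tools.** Our extremal scores have the shape called upper censorship in information design (Kolotilin et al., 2022), and the constraint on them is majorisation (Kleiner et al., 2021). Our objective is nonlinear, and we compare scores directly. Theorem 2 uses shape properties that survive the heat flow. One is a reversed form of the GHS-type property studied by Ellis & Newman (1978), and we claim no novelty for that step. Ishige et al. (2022) treat preserved concavities in general.

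## 3 METHODOLOGY

This section states the results. Appendices A to C prove them.

### 3.1 SETUP

A patient in state $z$ has untreated risk $p_0(z)$, with mean $\mu\in(0,1)$. A continuously distributed score $S$, which may contain independent noise, has rank $U$, uniform on $[0,1]$. Treatment occurs with probability $t(S,z)$ and multiplies risk by $1-e(z)\in[0,1]$. Define

$$m(u)=\mathbb E[p_0(z)\mid U=u],\qquad m(u)\,d(u)=\mathbb E[p_0(z)e(z)t(S,z)\mid U=u].$$

Thus $m$ is the risk curve and $d(u)\in[0,1]$ is the fraction of risk removed at rank $u$. The observed event rate is $P=\int_0^1m(1-d)$. Throughout, we consider only pairs $(m,d)$ with $P>0$, so that AUROC is defined. We write $R_0(m)$ for the untreated AUROC, $R$ for the retrospective AUROC, and $\Delta(m,d)=R_0-R$.

A score is *monotone* if $m$ is nondecreasing, and a policy is *monotone* if $d$ is nondecreasing. When scores are compared, $d$ is held fixed. The threshold policy is $d=\delta\mathbf 1\{u>1-\pi\}$, with $0<\delta\le1$ and $0<\pi<1$.

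### 3.2 AN IDENTITY

Let $X$ have density $m/\mu$. It is the rank of a patient who would have the event if untreated. Put

$$\alpha=\mathbb EX-\tfrac12,\qquad D=\mathbb E\,d(X),\qquad C=\operatorname{Cov}(X,d(X)),\qquad o=\frac{\mu}{1-\mu}.$$

**Lemma 1.** *We have $R_0=\frac12+\alpha/(1-\mu)$ and*

$$\Delta=\frac{1}{1-\mu+\mu D}\left(o\,\alpha D+\frac{C}{1-D}\right).\tag{1}$$

For a monotone score and policy, $\alpha\ge0$ and $C\ge0$, so $\Delta\geq0$.

### 3.3 POOLING THE TOP RANKS IS THE EXTREMAL CASE

Let $p$ be the quantile function of $p_0(z)$. For $a\in[0,1]$, the *pooled score* orders patients by true risk, breaking ties at random, and then shuffles all ranks above $a$. Its risk curve is

$$m_a(u)=p(u)\quad(u\le a),\qquad m_a(u)=\frac1{1-a}\int_a^1p\quad(u>a).$$

The score is uninformative at $a=0$ and is the oracle at $a=1$.

**Theorem 1.** *Fix any case mix and any monotone policy $d$. For every monotone score, with risk curve $m$, there is an $a\in[0,1]$ such that*

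$$R_0(m_a)\le R_0(m)\qquad\text{and}\qquad\Delta(m_a,d)\le\Delta(m,d).$$

*Hence, for every $A\in[\frac12,1]$, the infimum of the displacement over monotone scores with $R_0\le A$ is exactly*

$$\Delta^\star(A)=\inf\{\Delta(m_a,d):\ a\in[0,1],\ R_0(m_a)\le A\}.\tag{2}$$

### 3.4 CLOSED FORMS

For the threshold policy and $\ell\in[\pi,1]$, define

$$\Psi(\ell)=\frac{\delta\pi}{2\{(1-\mu)\ell+\mu\delta\pi\}}\left(o(1-\ell)+\ell\,\frac{\ell-\pi}{\ell-\delta\pi}\right),\tag{3}$$

where the last fraction is read as $1$ when $\delta=1$. The value $\Psi(1)$ is the zero-quality displacement of Anonymous (2026).

**Corollary 1 (Threshold policies).** *Let $\ell_A=1-(2A-1)(1-\mu)$. Over all case mixes with mean $\mu$ and all monotone scores with $R_0\le A$,*

$$\inf\Delta=\min\{\Psi(1),\ \Psi(\max\{\pi,\ell_A\})\}.\tag{4}$$

**Corollary 2 (All monotone policies).** *Every monotone score and monotone policy satisfy*

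$$\Delta\ \ge\ \min\Big\{\frac{\mu}{1-\mu},\,4\mu\Big\}\operatorname{Cov}(U,d(U)).\tag{5}$$

*For each $\mu\in(0,1)$, no larger constant is valid.*

The right side of (5) does not involve the score, and it is positive unless $d$ is almost everywhere constant.

### 3.5 A BETTER GAUSSIAN SCORE NEVER LOOKS WORSE

Let $z$ and $\varepsilon$ be independent standard normals and let $S=qz+\sqrt{1-q^2}\,\varepsilon$. The parameter $q\in[0,1]$ is the quality of the score. Write $\sigma$ for the logistic function, and $\varphi,\Phi$ for the normal density and distribution function.

**Theorem 2.** *Let $p_0(z)$ be $\sigma(b_0+b_1z)$ or $\Phi(b_0+b_1z)$, with $b_0\in\mathbb R$ and $b_1>0$. For every monotone policy $d$, the retrospective AUROC is nondecreasing in $q\in[0,1]$. Moreover, on $(0,1)$ we have $\partial_qR_0>0$ and*

$$P(1-P)\,\partial_qR\ \ge\ (1-\sup d)\,\mu(1-\mu)\,\partial_qR_0.\tag{6}$$

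*Monotonicity fails for some nondecreasing $p_0$, even under a threshold policy.*

### 3.6 CONSEQUENCES AND SCOPE

**Treatment may depend on severity.** Suppose $z$ is real and its law given $S=s$ increases with $s$ in likelihood ratio. Suppose also that $p_0(z)$ and $e(z)t(s,z)$ are nondecreasing in each argument. Reweighting by $p_0$ preserves the likelihood-ratio order, so both $m$ and $d$ are nondecreasing. Theorem 1 and Corollary 2 therefore cover these non-separable policies and heterogeneous effects.

**Some condition on the score is necessary.** If all patients at risk fall below the alert threshold, treatment prevents nothing and $\Delta=0$. Monotonicity of $m$ excludes this.

## 4 NUMERICAL COMPARISON

Anonymous (2026, Table 3) studies eight threshold policies with $p_0=\sigma(-2.2+1.3z)$, $\mu=0.1535$ and $\pi=1-\Phi(\tau_0)$. Every score for this case mix has $R_0\le A$ with $\ell_A=0.35$ (Appendix B), so (4) applies.

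| $\delta$ | $\tau_0$ | earlier bound | floor (4) | reported minimum over $q$ |
|---|---|---|---|---|
| 0.81 | 1.0 | 0.0190 | **0.0716** | 0.0716 |
| 0.48 | 1.0 | 0.0106 | **0.0404** | 0.0404 |
| 0.15 | 1.0 | 0.0031 | **0.0121** | 0.0121 |
| 1.00 | 0.0 | 0.0531 | **0.2708** | 0.2708 |
| 0.90 | 2.0 | 0.0029 | **0.0120** | 0.0120 |
| 0.50 | −1.0 | 0.0053 | 0.0078 | 0.0366 |
| 1.00 | −2.0 | 0.0148 | **0.4903** | 0.4903 |
| 0.05 | 1.5 | 0.0005 | **0.0018** | 0.0018 |

Table 1: The fourth column evaluates (3) and (4). The third and fifth are quoted from Anonymous (2026), whose minimum is over a grid of 25 values of $q$.

**The floor is attained in seven rows.** In the bold rows the minimum in (4) is $\Psi(1)$, which the score with $q=0$ attains. A gap remains in the sixth row because (4) ranges over non-Gaussian scores and other case mixes too.

**The comparison is not special to these parameters.** For every logistic model and threshold policy, $\Delta^\star(1)$ is at least the earlier bound (Appendix B).

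## 5 DISCUSSION

The displacement persists under two order conditions: untreated risk rises with rank, and so does the fraction of it that care removes. Normality and thresholds play no part. In the Gaussian logistic and probit models, a common policy lowers AUROC without reversing the order of scores of different quality.

The results have limits. They concern population AUROC, and they take $\mu$ and $d$ as given although neither is directly observed. Theorem 1 is sharp over all monotone scores, so a parametric subfamily may have a larger minimum. Theorem 2 holds $d$ fixed as $q$ varies, which a severity-dependent policy generally does not.

## REFERENCES

Anonymous. Detecting care: Treatment policy and retrospective validation in clinical risk models. Under review at ICLR 2027, 2026.

D. Bamber. The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. *Journal of Mathematical Psychology*, 12:387–415, 1975.

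W. Chen, M. W. Sjoding, and J. Wiens. Measuring model performance in the presence of an intervention, 2025. arXiv:2511.05805.

A. Coston, A. Mishler, E. H. Kennedy, and A. Chouldechova. Counterfactual risk assessments, evaluation, and fairness. In *Conference on Fairness, Accountability, and Transparency*, pp. 582–593, 2020.

R. S. Ellis and C. M. Newman. Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability. *Transactions of the American Mathematical Society*, 237:83–99, 1978.

K. Ishige, P. Salani, and A. Takatsu. Characterization of F-concavity preserved by the Dirichlet heat flow, 2022. arXiv:2207.13449.

A. Kleiner, B. Moldovanu, and P. Strack. Extreme points and majorization: Economic applications. *Econometrica*, 89:1557–1593, 2021.

A. Kolotilin, T. Mylovanov, and A. Zapechelnyuk. Censorship as optimal persuasion. *Theoretical Economics*, 17:561–585, 2022.

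M. C. Lenert, M. E. Matheny, and C. G. Walsh. Prognostic models will be victims of their own success, unless…. *Journal of the American Medical Informatics Association*, 26:1645–1650, 2019.

R. Pajouheshnia, L. M. Peelen, K. G. M. Moons, J. B. Reitsma, and R. H. H. Groenwold. Accounting for treatment use when validating a prognostic model: a simulation study. *BMC Medical Research Methodology*, 17:103, 2017.

M. H. Protter and H. F. Weinberger. *Maximum Principles in Differential Equations*. Prentice-Hall, 1967.

A. Rambachan, A. Coston, and E. H. Kennedy. Robust design and evaluation of predictive algorithms under unobserved confounding, 2022. arXiv:2212.09844.

W. A. C. van Amsterdam, N. van Geloven, J. H. Krijthe, R. Ranganath, and G. Cinà. When accurate prediction models yield harmful self-fulfilling prophecies. *Patterns*, 6:101229, 2025.

## A THE IDENTITY AND THEOREM 1

### A.1 THE IDENTITY

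*Proof of Lemma 1.* Consider any binary outcome with rate $P$ and AUROC $R$. A case outranks an independent patient with probability $P/2+(1-P)R$, and this probability is the mean rank of cases. Therefore

$$R-\tfrac12=\frac{\mathbb E[U\mid\text{case}]-\frac12}{1-P}.\tag{7}$$

Without treatment the numerator is $\alpha$ and the rate is $\mu$. With treatment the rate is $\mu(1-D)$ and the numerator is

$$\frac{\mathbb E[(X-\frac12)(1-d(X))]}{1-D}=\alpha-\frac C{1-D}.$$

Subtraction gives (1). □

### A.2 NOTATION

Let $G$ be the distribution function of $X$ and let $\bar G=1-G$. A subscript $a$ marks quantities computed from $m_a$. The function $G$ is convex, and

$$G_1(u)\le G(u)\le u.\tag{8}$$

The first inequality holds because no group of size $u$ carries less risk than the lowest-risk fraction $u$. The function $G_a$ equals $G_1$ on $[0,a]$ and is linear on $[a,1]$.

After changing $d$ on a null set, write $d(u)=\nu([0,u])$ for a finite measure $\nu$ on $[0,1)$. With $\xi(x)=\mathbb E[X\mid X>x]$,

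$$D=\int\bar G\,\mathrm d\nu,\qquad \mathbb E[Xd(X)]=\int\xi\bar G\,\mathrm d\nu.\tag{9}$$

Since $m$ is nondecreasing, $\xi(x)\ge(1+x)/2$ and $\bar G(x)/(1-x)$ is nondecreasing.

Fix $a$ and put $g=G-G_a$. It vanishes at $0$ and $1$, is nonnegative on $[0,a]$, and is convex on $[a,1]$. Let $x_0$ be its first zero in $[a,1]$. Then $g\ge0$ on $[0,x_0]$, while on $[x_0,1]$ we have $g\le0$ and $|g|$ concave. Also $\alpha-\alpha_a=-\int_0^1g$.

### A.3 TWO COMPARISONS

**Lemma 2 (Equal benefit).** *If $D=D_a$ and $\alpha\ge\alpha_a$, then $C\ge C_a$.*

*Proof.* If $x_0=1$, then $g\ge0$ and $\int g\le0$, so $g=0$. Assume $x_0<1$. Since $D=D_a$,

$$C-C_a=\int_0^1(u-x_0)(d(u)-D)\,\mathrm dg(u).$$

Integrate by parts, write $d-D=(d-d(x_0))-(D-d(x_0))$, and use the signs of $g$. This gives

$$C-C_a=\int|g(x)|\,|x-x_0|\,\nu(\mathrm dx)+\int_0^1|g|\,|d-d(x_0)|\,\mathrm du-(D-d(x_0))(\alpha-\alpha_a).\tag{10}$$

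By Fubini's theorem, the first two terms sum to at least

$$\int_{(x_0,1)}\Big(|g(x)|(x-x_0)+\int_x^1|g|\Big)\nu(\mathrm dx).$$

For the last term, $0\le\alpha-\alpha_a\le\int_{x_0}^1|g|$. The function $\bar G_a$ is at most $1$ and is linear on $[x_0,1]$, so

$$D-d(x_0)=\int\bar G_a\,\mathrm d\nu-\nu([0,x_0])\le\int_{(x_0,1)}\frac{1-x}{1-x_0}\,\nu(\mathrm dx).$$

It therefore suffices to show that, for $x_0<x<1$,

$$\frac{1-x}{1-x_0}\int_{x_0}^1|g|\ \le\ |g(x)|(x-x_0)+\int_x^1|g|.\tag{11}$$

Concavity and $g(1)=0$ make $|g(u)|/(1-u)$ nondecreasing on $[x_0,1)$. Hence $\frac{1-x}{1-x_0}|g(u)|\le|g(x)|$ for $u\in[x_0,x]$. Integrating this over $[x_0,x]$, and using $\frac{1-x}{1-x_0}\le1$ on $[x,1]$, proves (11). □

**Lemma 3 (Equal untreated AUROC).** *If $\alpha=\alpha_a$ and $D\ge D_a>0$, then $C/D\ge C_a/D_a$.*

*Proof.* We first show $\xi\ge\xi_a$. For $x\ge a$, $\xi_a(x)=(1+x)/2\le\xi(x)$. For $x<a$, use $\xi(x)=x+\bar G(x)^{-1}\int_x^1\bar G$. Here $\bar G(x)\le\bar G_a(x)$, while $\int_0^1g=0$ gives $\int_x^1(\bar G-\bar G_a)=\int_0^xg\ge0$.

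Next consider $k=\bar G/D-\bar G_a/D_a$, which has $\int k\,\mathrm d\nu=0$. The ratio $\bar G/\bar G_a$ is at most $1\le D/D_a$ on $[0,a)$ and is nondecreasing on $[a,1)$. So $\{k>0\}$ is an upper interval of $[0,1)$, possibly empty. Since $\xi_a$ is nondecreasing, some constant $c$ satisfies $(\xi_a-c)k\ge0$ everywhere. Thus $\int\xi_ak\,\mathrm d\nu\ge0$, and

$$\frac1D\int\xi\bar G\,\mathrm d\nu\ \ge\ \frac1D\int\xi_a\bar G\,\mathrm d\nu\ \ge\ \frac1{D_a}\int\xi_a\bar G_a\,\mathrm d\nu.$$

Subtract the common mean $\frac12+\alpha$ and apply (9). □

*Proof of Theorem 1.* If $d=0$ almost everywhere, take $a=0$. Otherwise $D_a\ge\int_0^1d>0$ for all $a$. Both $\alpha_a$ and $D_a$ are continuous in $a$, and (8) gives

$$\alpha_0\le\alpha\le\alpha_1,\qquad D_0\le D\le D_1.$$

Take the largest $a$ with $\alpha_a\le\alpha$ and $D_a\le D$. At least one of these is an equality, by continuity if $a<1$ and by the display if $a=1$. We have $R_0(m_a)\le R_0(m)$, and the pooled score has a positive event rate because $D_a\le D<1$.

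If $D_a=D$, Lemma 2 and (1) give $\Delta(m_a,d)\le\Delta(m,d)$. If $\alpha_a=\alpha$, rewrite (1) as

$$\Delta=\frac{D}{1-\mu+\mu D}\left(o\,\alpha+\frac{C/D}{1-D}\right).$$

This is nondecreasing in each of the nonnegative quantities $D$ and $C/D$, so Lemma 3 gives the same conclusion. Pooled scores are themselves monotone scores for the given case mix, which proves (2). □

## B CLOSED FORMS AND THE EARLIER BOUND

*Proof of Corollary 1.* Since $m\le1$, every monotone risk curve with mean $\mu$ satisfies (8) for the case mix $p=\mathbf 1\{u>1-\mu\}$. The proof of Theorem 1 relates $m$ to the case mix only through (8). So it suffices to minimise over the pooled curves of this case mix, which are

$$m(u)=\frac\mu\ell\,\mathbf 1\{u>1-\ell\},\qquad\mu\le\ell\le1.\tag{12}$$

They have $\alpha=(1-\ell)/2$, so $R_0\le A$ means $\ell\ge\ell_A$. For $\ell>\pi$ we find $D=\delta\pi/\ell$ and $C=\delta\pi(\ell-\pi)/(2\ell)$, and (1) becomes $\Psi(\ell)$. For $\ell\le\pi$ we find $D=\delta$ and $C=0$. If $\delta<1$, the displacement on this range decreases to $\Psi(\pi)$. If $\delta=1$, the range is excluded by $P>0$, and $\Psi(\pi)$ is the limit from the right.

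It remains to minimise $\Psi$ on $[\max\{\pi,\ell_A\},1]$. With $k=\delta\pi$, partial fractions give

$$\Psi(\ell)=c_0+\frac{c_1}{\ell+ok}-\frac{c_2}{\ell-k},\qquad c_2=\tfrac12k(\pi-k)\ge0.$$

Then $(\ell+ok)^2\Psi'(\ell)=-c_1+c_2\{(\ell+ok)/(\ell-k)\}^2$ is nonincreasing. So $\Psi'$ can change sign only from positive to negative, and the minimum is at an endpoint. □

*Proof of Corollary 2.* We have $(1-D)(1-P)=P(1-P)/\mu\le1/(4\mu)$, so (1) gives $\Delta\ge o\,\alpha D+4\mu C$. By (8) and (9),

$$\alpha D+C=\int(\xi-\tfrac12)\bar G\,\mathrm d\nu\ge\int\frac{x(1-x)}2\,\nu(\mathrm dx)=\operatorname{Cov}(U,d(U)).$$

This proves (5). For sharpness, take (12) with $\ell=\pi\ge\mu$ and a threshold policy with $\delta<1$. The ratio of $\Delta$ to the covariance is $o/\{\pi(1-\mu+\mu\delta)\}$, which tends to $o$ as $\delta,\pi\to1$. If $4\mu<o$, then $\mu>\frac34$. In that case take $m\equiv\mu$ and a nonconstant monotone $d$ with mean $1-1/(2\mu)$. Then $P=\frac12$ and the ratio equals $4\mu$. □

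**Comparison with the earlier bound.** In our notation, equation (10) of Anonymous (2026) is

$$\underline\Delta=\frac{\delta}{1-\delta\pi}\left[\pi\int_0^{1-\pi}G_1\,\frac{1-\bar m}{1-\mu}\,\mathrm du+G_1(1-\pi)\int_{1-\pi}^1(1-u)\frac{1-\bar m}{1-\mu}\,\mathrm du\right],$$

where $\bar m$ bounds the Gaussian risk curves for all $q$. Taking $q=0$ shows that $\bar m\ge\mu$. For any monotone score, (1) gives $\Delta\ge C/(1-D)\ge C/(1-\delta\pi)$. Writing $X=\int_0^1\mathbf 1\{X>u\}\,\mathrm du$ gives

$$C=\delta\Big[\bar G(1-\pi)\int_0^{1-\pi}G+G(1-\pi)\int_{1-\pi}^1\bar G\Big].$$

Now (8) yields $\Delta\ge\underline\Delta$, and hence $\Delta^\star(1)\ge\underline\Delta$.

**The ceiling in Table 1.** Since $\sigma(x)e^{-x}$ decreases, severity among untreated cases lies below $\mathcal N(b_1,1)$ in likelihood ratio. Thus $\frac12+\alpha\le\frac12+\alpha_1\le\Phi(b_1/\sqrt2)$. At $b_1=1.3$ this gives $1-(2R_0-1)(1-\mu)=1-2\alpha>0.35$.

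## C MONOTONICITY IN QUALITY

The proof has three steps. We establish two shape properties of the risk curve, use them to control a single cutoff, and then average over cutoffs. In this appendix $m$ and $d$ are functions of the score $s$, primes denote derivatives in $s$, and $0<q<1$.

### C.1 THE SHAPE OF THE RISK CURVE

Under either link, $m$ increases from $0$ to $1$. Its derivative is a rescaled convolution of even log-concave densities, so it is log-concave and symmetric about $s_0=-b_0/(b_1q)$. Hence $\eta=m''/m'$ is nonincreasing and odd about $s_0$.

**Lemma 4 (Shape).** *The function $\eta$ is convex on $[s_0,\infty)$, and on all of $\mathbb R$*

$$m\,m''\le(1-m)\,(m')^2.\tag{13}$$

*Proof.* Both claims are invariant under increasing affine changes of $s$. For the logistic link it therefore suffices to treat $H(x,\theta)=\mathbb E\,\sigma(x+\sqrt\theta\,\varepsilon)$, which solves $2H_\theta=H_{xx}$.

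We use the parabolic maximum principle on a half-line (Protter & Weinberger, 1967, Chapter 3). Let $\zeta$ be bounded and continuous on $[0,\infty)\times[0,\Theta]$ and smooth inside. Suppose $2\zeta_\theta\ge\zeta_{xx}+\beta_1\zeta_x+\beta_0\zeta$ with bounded coefficients, and $\zeta\ge0$ where $x=0$ or $\theta=0$. Then $\zeta\ge0$ throughout.

For each $j\ge1$, $|\sigma^{(j)}|$ is at most a constant times $\sigma'$. So $\partial_x^jH/H_x$ is bounded, and $\eta=H_{xx}/H_x$ and its $x$-derivatives are bounded. From $2\eta_\theta=\eta_{xx}+2\eta\eta_x$, the function $\zeta=\eta_{xx}$ satisfies

$$2\zeta_\theta=\zeta_{xx}+2\eta\zeta_x+6\eta_x\zeta.$$

It vanishes at $x=0$ by oddness, and initially equals $-2\sigma''\ge0$ on $x\ge0$. Thus $\zeta\ge0$ for $x\ge0$, which is the first claim.

Next put $\kappa=H(1-H)$, $\psi=\operatorname{logit}H$, $v=\psi_x$ and $y=\psi_{xx}$. Jensen's inequality gives $0<v\le1$, so $y=v\{\eta-(1-2H)v\}$ is bounded. Differentiating $2\psi_\theta=\psi_{xx}+(1-2H)v^2$ twice, with $H_x=\kappa v$, gives

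$$2y_\theta=y_{xx}+2(1-2H)v\,y_x+\{2(1-2H)y-10\kappa v^2\}\,y+2\kappa(2H-1)v^4.$$

The last term is nonnegative for $x\ge0$, and $y=0$ where $x=0$ or $\theta=0$. So $y\ge0$ for $x\ge0$, and by oddness $y\le0$ for $x\le0$. For $x\le0$ this says

$$HH_{xx}\le\frac{1-2H}{1-H}H_x^2\le(1-H)H_x^2.$$

For $x\ge0$, (13) holds because $H_{xx}\le0$.

Under the probit link, $m$ is $\Phi$ after an affine change, so $\eta$ is linear. If $L$ is standard logistic, then $H(\sqrt\theta x,\theta)=\mathbb E\,\Phi(x+L/\sqrt\theta)$. This converges to $\Phi(x)$ with two derivatives as $\theta\to\infty$, so (13) passes to the limit. □

### C.2 A SINGLE CUTOFF

Let $f=\varphi m$ and $J=\varphi m'$. For $x\in(-\infty,\infty]$ define

$$M(x)=\int_{-\infty}^xf,\qquad N(x)=\int_{-\infty}^x(\Phi-\tfrac12)f,\qquad B(x)=\int_{-\infty}^x\varphi J,\qquad \bar U=\tfrac12+\frac NM.$$

Thus $\bar U(x)$ is the mean rank of untreated cases below $x$. For finite $x$ let $c(x)=\Phi(x)-B(x)/J(x)$. We record three facts.

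* Integration by parts gives $\Phi(x)-\bar U(x)=M(x)^{-1}\int_{-\infty}^x\varphi M$. This is at least $M(x)/2$ because $\varphi\ge f$. Since $\bar U'=f(\Phi-\bar U)/M$, both $\bar U$ and $\bar U-M/2$ are nondecreasing.
* By (13), $f$ is log-concave. So $M(s)/f(s)=\int_0^\infty f(s-y)/f(s)\,\mathrm dy$ is nondecreasing. The same holds for $\Phi/\varphi$.
* The function $J$ has a unique mode $s_1$, determined by $\eta(s_1)=s_1$. Since $c'=BJ'/J^2$, $c$ is largest at $s_1$. Also $c\ge0$ on $(-\infty,s_1]$, where $B\le\Phi J$.

**Lemma 5 (Cutoff bounds).** *For every real $x$:*

*(i) $c(x)\le\bar U(x)$.*

*(ii) If $N(x)\ge0$, then $c(x)\le\bar U(x)-M(x)/2$.*

*(iii) If $\mu>\frac12$, then $c(x)\le u_0:=\frac12-(R_0-\frac12)(2\mu-1)$.*

*Proof.* Let $\lambda=m'/m$ and $h=m(x)$. Inequality (13) says $(\log\lambda)'\le-m'$. So $\lambda(s)/\lambda(x)\ge e^{h-m(s)}\ge1+h-m(s)$ for $s\le x$. Since $J=f\lambda$,

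$$\frac{B(x)}{J(x)}\ge\int_{-\infty}^x\varphi(s)\frac{f(s)}{f(x)}\,(1+h-m(s))\,\mathrm ds.\tag{14}$$

*(i)* Use $h\ge m(s)$ and $f(s)/f(x)\ge M(s)/M(x)$ in (14). The result is $B/J\ge\Phi-\bar U$.

*(ii)* Split $1+h-m=(1-m)+h$ and apply $f(s)/f(x)\ge M(s)/M(x)$ to the first part only:

$$\frac{B(x)}{J(x)}\ge\Phi(x)-\bar U(x)-\frac{M(x)}2+\frac1{\varphi(x)}\int_{-\infty}^x\varphi f.$$

We must show that the last term is at least $M(x)$. Integration by parts and the monotonicity of $M/f$ give

$$\int_{-\infty}^x\varphi f-\varphi(x)M(x)=\int_{-\infty}^xs\varphi M\,\mathrm ds\ \ge\ \frac{M(0)}{f(0)}\int_{-\infty}^xs\varphi f\,\mathrm ds.$$

The hypothesis $N(x)\ge0$ forces $x>0$. For $s>0$ let $\chi(s)=s\varphi(s)/(\Phi(s)-\frac12)$. It is decreasing, since $1/\chi(s)=\int_0^1e^{s^2(1-y^2)/2}\,\mathrm dy$. The function $k(s)=f(s)\mathbf 1\{s\le x\}-f(-s)$ is nonnegative on $(0,x]$ and negative beyond. Hence

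$$\int_{-\infty}^xs\varphi f\,\mathrm ds=\int_0^\infty\chi\,(\Phi-\tfrac12)\,k\ \ge\ \chi(x)\int_0^\infty(\Phi-\tfrac12)k=\chi(x)N(x)\ge0.$$

*(iii)* It suffices to take $x=s_1$. Since $\mu>\frac12$, symmetry gives $s_0<0$, and then $s_0<s_1\le0$. Put $\rho=\Phi(s_1)\le\frac12$, $n=1-m$, and

$$\bar\mu=1-\mu=\int\varphi n=\int\Phi m',\qquad b=2\int\Phi\varphi n=\int\Phi^2m'.$$

We first prove $b\ge\rho\bar\mu$. For $y\ge0$ we claim

$$\eta(s_1+y)+\eta(s_1-y)\ge2\eta(s_1).$$

For $y\le s_1-s_0$ this is convexity. For larger $y$, oddness makes the left side an increment of $\eta$ over a subinterval of $[s_0,\infty)$ of length $2(s_1-s_0)$. By convexity that increment is at least $\eta(2s_1-s_0)-\eta(s_0)\ge2\eta(s_1)$, where we used $\eta(s_0)=0$.

Since $(\log J)'(s)=\eta(s)-s$, integrating the claim gives $J(s_1+y)\ge J(s_1-y)$. Also $\Phi(s_1+y)-\rho\ge\rho-\Phi(s_1-y)$ because $s_1\le0$, and $\Phi/\varphi$ is increasing. Pairing the points $s_1\pm y$ therefore gives

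$$b-\rho\bar\mu=\int(\Phi-\rho)\frac\Phi\varphi\,J\ \ge\ 0.$$

By (7), $R_0-\frac12=(\bar\mu-b)/(2\mu\bar\mu)\le(1-\rho)/(2\mu)$. Consequently

$$2u_0\ge\rho+(1-\rho)\bar\mu/\mu.\tag{15}$$

If $\rho\le\bar\mu$, then $c(s_1)\le\rho\le\bar\mu\le u_0$, where the last step uses $R_0\le1$. Suppose instead that $\bar\mu<\rho\le\frac12$. In (14) use

$$\frac{\varphi(s)}{\varphi(s_1)}\ge\frac{\Phi(s)}\rho,\qquad \frac mh(1+h-m)=m+\frac{m(1-m)}h\ge1-n^2.$$

Since $\Phi(s)n(s)\le\int_{-\infty}^s\varphi n$, we have $\int\varphi\Phi n^2\le\bar\mu^2/2$. Thus $B(s_1)/J(s_1)\ge(\rho^2-\bar\mu^2)/(2\rho)$, which means $2c(s_1)\le\rho+\bar\mu^2/\rho$. This is at most the right side of (15), because $\bar\mu(1-\bar\mu)\le\rho(1-\rho)$. □

Define $\gamma(\tau)=\sup\{c(x):x\in\mathbb R,\ x\le\tau\}$. It is nondecreasing with values in $[0,1]$.

**Lemma 6 (Monotone envelope).** *On $(-\infty,\infty]$, $\gamma\le\bar U-N^+/(1-M)$, where $N^+=\max\{N,0\}$.*

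*Proof.* Fix a real $x\le\tau$, and evaluate $\bar U,M,N$ at $\tau$ unless stated otherwise. If $N\le0$, Lemma 5(i) gives $c(x)\le\bar U(x)\le\bar U$.

Suppose $N>0$ and put $\omega=N/\{M(1-M)\}$. By (7), $\frac12+\omega$ is the AUROC under the policy $\mathbf 1\{s>\tau\}$. So Lemma 1 gives $\omega\le R_0-\frac12\le\frac12$. The target is

$$\bar U-\omega M=\tfrac12+\omega(1-2M).$$

If $N(x)\ge0$, Lemma 5(ii) gives $c(x)\le\bar U(x)-M(x)/2\le\bar U-M/2\le\bar U-\omega M$. If $N(x)<0$ and $M\le\frac12$, Lemma 5(i) gives $c(x)<\frac12$, which suffices. If $M>\frac12$, then $\mu\ge M>\frac12$ and the target is at least $u_0$, so Lemma 5(iii) applies. □

### C.3 AVERAGING OVER CUTOFFS

*Proof of Theorem 2.* Choose a random cutoff $K\in[-\infty,\infty]$ with $\Pr(K>s)=1-d(s)$ for almost every $s$. Then $\Pr(K=\infty)=1-\sup d$. Set $J(\pm\infty)=0$, and set $M,N,B,\gamma$ to zero at $-\infty$. With all expectations taken over $K$,

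$$P=\mathbb EM,\qquad R=\tfrac12+\frac{\mathbb EN}{P(1-P)}.$$

Gaussian integration by parts in $m(s)=\mathbb E\,p_0(qs+\sqrt{1-q^2}\,\varepsilon)$ gives $q\,\partial_qm=sm'-m''$, that is, $q\,\partial_qf=-J'$. The bound $|\partial_qm|\le\text{const}\cdot(1+|s|)$ justifies differentiation under the integrals. Hence $q\,\partial_qM=-J$ and $q\,\partial_qN=B-(\Phi-\frac12)J$. With $u^\star=\frac12+(R-\frac12)(1-2P)$,

$$qP(1-P)\,\partial_qR=\mathbb E\big[B-(\Phi-u^\star)J\big].\tag{16}$$

For a threshold policy this is equation (11) of Anonymous (2026). At a finite cutoff the integrand equals $J(u^\star-c)$, so

$$qP(1-P)\,\partial_qR\ \ge\ (1-\sup d)\,B(\infty)+u^\star\,\mathbb EJ-\mathbb E[J\gamma].\tag{17}$$

Under the law of $K$ reweighted by $M/P$, the function $J/M=\lambda f/M$ is nonincreasing and $\gamma$ is nondecreasing. Chebyshev's association inequality gives

$$\mathbb E[J\gamma]\le\mathbb E[J]\ \mathbb E[M\gamma]/P.$$

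The functions $N^+$ and $M/(1-M)$ are nonnegative and nondecreasing, and $x/(1-x)$ is convex. Lemma 6, Chebyshev's inequality and Jensen's inequality therefore give

$$\mathbb E[M\gamma]\le\frac P2+\mathbb EN-\mathbb E\Big[N^+\frac M{1-M}\Big]\le\frac P2+\mathbb EN-\frac{P}{1-P}\,\mathbb EN=Pu^\star.$$

So $\mathbb E[J\gamma]\le u^\star\mathbb EJ$. Taking $d=0$ in (16) shows that $q\mu(1-\mu)\,\partial_qR_0=B(\infty)>0$, and (17) becomes (6). Continuity extends monotonicity to $q=0$ and $q=1$.

*The counterexample.* Take $p_0(z)=0.1+0.1\cdot\mathbf 1\{z>0\}$ and $d(s)=\mathbf 1\{s>0\}$. Then $m(s)=0.1+0.1\,\Phi(\beta s)$ with $\beta=q/\sqrt{1-q^2}$. This curve also satisfies $q\,\partial_qm=sm'-m''$, so (16) holds with $K=0$. We have $B(0)\le0.05\,\varphi(0)^2$ and $J(0)=0.1\,\beta\,\varphi(0)^2$. As $q\to1$, $P\to1/20$ and $R\to9/38$, so $\frac12-u^\star$ tends to a positive limit while $\beta\to\infty$. The right side of (16) tends to $-\infty$, and $R$ is strictly decreasing in $q$ near $1$. □
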